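\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Oo}{\mathcal O}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\begin{document}

\title{Nonparametric inference from G/GI/1 workload observations with an unknown arrival process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hansen and Pitts (2006) asked how to estimate the service-time distribution $B$ of a queue whose workload is recorded at times $t=0,1,\ldots,n$. For Poisson arrivals, Jacobovic and Kobzantsev (2026) obtained a nearly parametric rate by keeping the intervals in which the server cannot be idle. If the law of the arrival process is unknown, the increments over such intervals no longer determine $B$.

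We show that $B$ can still be recovered, and we find the optimal rate. Under smoothness and positivity conditions, two consecutive workload values identify $B$ in a stable queue with arbitrary stationary ergodic arrivals that occur one at a time. We construct an explicit estimator that requires no parametric model, stationarity or mixing of the arrivals. For the GI/G/1 queue with load $\rho$ and an unknown interarrival hazard rate of smoothness $s$, it attains the minimax risk, which is of order $n^{-(s+1)/(2s+7)}$ if $\rho<1$ and $n^{-(s+1)/(4s+14)}$ if $\rho=1$. If $\rho>1$, no polynomial rate is possible.

The method rests on a kink that idleness creates in the transition law of the sampled workload, exactly at the screening threshold. The size of the kink is proportional to $1-B$, and the arrival process enters only through the constant of proportionality.
\end{abstract}

\noindent Nonparametric estimation, Minimax rate, Identifiability, Screening, GI/G/1 queue, Skorokhod reflection.

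\section{Introduction}

Monitoring tools often record the state of a service system at regular times and keep no trace of individual customers. Most statistical methods for such data assume Poisson arrivals. Real traffic can be bursty, correlated or time-varying, and the assumption is hard to check when the arrivals are not seen.

We study the observation scheme of Hansen and Pitts \cite{HP} without this assumption. The workload of a single-server queue is recorded at times $0,1,\ldots,n$. The service times are i.i.d.\ with an unknown distribution function $B$, which is to be estimated. The entire law of the arrival process is a nuisance parameter.

It is not clear that this problem has a solution. The work that enters during a sampling interval is a random sum in which both the law of the terms and the law of their number are unknown. Such a sum cannot tell one long job from two short ones. Even a statistician who knew the input of every interval would therefore be unable, in general, to recover $B$.

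We show that the sampled workload reveals what the sampled input does not. Theorem~\ref{thm:id} expresses $B$ through the joint law of two consecutive observations, for general stationary ergodic arrivals. Theorem~\ref{thm:upper} gives an estimator and a finite-sample risk bound for a large class of arrival processes, which need not be stationary. Theorem~\ref{thm:minimax} shows that this estimator has the optimal rate. For GI/G/1 queues with load $\rho$, smooth service density and an interarrival hazard rate with $s\ge0$ bounded derivatives, the minimax $L^1$-risk for $B(w)$ is of order
\[
n^{-\frac{s+1}{2s+7}}\quad\text{if }\rho<1,
\qquad\qquad
n^{-\frac{s+1}{2(2s+7)}}\quad\text{if }\rho=1,
\]
and it decays more slowly than every power of $n$, if at all, when $\rho>1$. Thus a stable queue with smooth primitives admits rates arbitrarily close to $n^{-1/2}$. Stability, which is not needed under Poisson arrivals \cite{JK}, now decides what can be learned.

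The mechanism is as follows. If an interval starts with workload $1-u$, where $u>0$ is small, the server can be idle only during the last $u$ time units. Such an interval differs from one that starts just above level one mainly when a single customer arrives in that short final window. Comparing the two kinds of intervals therefore isolates one service time. In effect, the reflection supplies high-frequency information although the sampling interval is fixed.

\medskip
\noindent\textbf{Related literature.}
Three lines of work are relevant: inference from workload samples, decompounding, and the estimation of kinks.

Hansen and Pitts \cite{HP} treated the stable M/G/1 queue by inverting the Pollaczek--Khinchine formula. Ravner, Boxma and Mandjes \cite{RBM} and Ravner \cite{Rav} sample the workload at Poisson times and assume L\'evy or compound Poisson input. Ravner \cite{Rav} also points out that lower bounds are hard to obtain because the joint law of the observations is intractable; see \cite{Rav22} as well. The closest work, and our starting point, is that of Jacobovic and Kobzantsev \cite{JK}. They observed that the reflection is inactive on an interval that starts above level one, and obtained the rate $n^{-1/2}\log n$ for the M/G/1 queue at every load. We borrow their increments $X_k$, their threshold, and the idea of screening at stopping times. Our signal, however, comes from the intervals that their procedure discards.

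Decompounding was introduced by Buchmann and Gr\"ubel \cite{BG} for Poisson sums, and the estimator used in \cite{JK} is due to Den Boer and Mandjes \cite{DM}. B{\o}gsted and Pitts \cite{BP} and Belomestny, Morozova and Panov \cite{BMP} allow a general number of terms, provided that its law is known. Duval \cite{Duv} allows an unknown renewal process, but lets the sampling interval tend to zero. For infinite-server queues, and with other data, arrivals other than homogeneous Poisson are treated by Schweer and Wichelhaus \cite{SW} and Goldenshluger and Koops \cite{GK}. Broader accounts are given in \cite{ANT,BKV}. We know of no earlier identification result, estimator or lower bound for periodic workload samples with an unknown arrival law.

Identification through a kink, in the presence of confounders that vary smoothly, is the principle of the regression kink design of Card, Lee, Pei and Weber \cite{CLPW}. Kernel estimation of a jump in a derivative goes back at least to M\"uller \cite{Mul}. Our contribution on this side is to show that the queue produces such a kink, that it encodes $B$, and that no other feature of the data gives a better rate.

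\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} sets up the model and Section~\ref{sec:construction} defines the estimator. The results are stated in Section~\ref{sec:results} and proved in Sections~\ref{sec:proof12} and~\ref{sec:proof3}. Section~\ref{sec:discussion} describes what remains open.

\medskip
\noindent\textbf{Notation.}
We write $a^+\equiv\max(a,0)$, $a\wedge b\equiv\min(a,b)$ and $\overline B\equiv1-B$. Positive parts of vectors, and sums of a scalar and a vector, are taken coordinatewise. For a function $f$ on an open convex set, $\|f\|_d$ is the supremum of $|f|$ and of the absolute values of its directional derivatives of order at most $d$, in directions of maximum norm at most one. For $d\ge1$ these derivatives are understood to be continuous; for $d=0$ no continuity is required. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implicit in $\Oo$ and $\Theta$, depend only on the fixed parameters of the statement at hand.

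\section{Problem description}\label{sec:problem}

Customers arrive at times $0<T_1<T_2<\cdots$, with $T_i\to\infty$. Their service times $Y_1,Y_2,\ldots$ are i.i.d., have a density $b$ on $(0,\infty)$, and are independent of the arrivals. For a fixed $W_0\ge0$, the input, the cumulative idle time and the workload are
\[
J_t\equiv\sum_{i:\,T_i\le t}Y_i,\qquad
I_t\equiv\sup_{0\le t'\le t}(t'-J_{t'}-W_0)^+,\qquad
W_t\equiv W_0+J_t-t+I_t .
\]
The data are $W_0,W_1,\ldots,W_n$. Let $\A_k$ be the $\sigma$-field generated by the arrival epochs in $[0,k]$, and let $\F_k\equiv\sigma(J_t:t\le k)$.

We call $(k,k+1]$ the $k$th \emph{slot} and denote the number of arrivals in it by $N_k$. If $N_k=r$, we write the arrival epochs as $k+1-v_1,\ldots,k+1-v_r$, where $v$ belongs to
\[
\Delta_r\equiv\{v\in\mathbb R^r:1>v_1>\cdots>v_r>0\}.
\]
For an integer $s\ge0$ and $L\ge1$, let $\mathcal C_s(L)$ be the class of models that satisfy the following conditions almost surely, for every $k\ge0$.

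\begin{enumerate}
\item[(A1)] For every $r\ge1$ we have $\Pp(N_k=r,\,v\in{\rm d}v\mid\A_k)=j_{k,r}(v)\dd v$, where $\|j_{k,r}\|_s\le L^{r+1}$ on $\Delta_r$.
\item[(A2)] $\|b\|_{s+3}\le L$ on $(0,\infty)$, and $\E Y_1^2\le L$.
\item[(A3)] $\Pp(N_k=0\mid\A_k)\ge1/L$, and $j_{k,1}\ge1/L$ on $(0,\frac12)$. On $\{W_k=0\}$, the conditional density of $W_{k+1}$ given $\F_k$ is at least $1/L$ at the point $1$.
\end{enumerate}

The $j_{k,r}$ are the conditional Janossy densities of the arrivals \cite{DVJ}. They may depend on $k$ and on the whole history of arrivals in an arbitrary way. Condition (A1) gives $\Pp(N_k=r\mid\F_k)\le L^{r+1}/r!$, so all conditional exponential moments of $N_k$ are bounded. Condition (A3) ensures that the events used by the estimator do occur. The density in it is continuous by Lemma~\ref{lem:H} below. It is at least $\int_0^1j_{k,1}(v)b(1+v)\dd v$, so $B(\frac32)>B(1)$ is a sufficient condition for the last requirement, after enlarging $L$.

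With $s=0$, the conditions on the arrivals hold for every point process whose conditional intensity stays between two positive constants. For general $s$, they hold for Markov-modulated Poisson processes with finitely many positive rates. They also hold for Poisson processes with a time-varying rate, and for renewal processes, if the rate or the hazard rate is bounded away from zero and has finite norm $\|\cdot\|_s$.

\section{Estimator construction}\label{sec:construction}

\subsection{A kink at level one}

As in \cite{JK}, let
\[
X_k\equiv W_{k+1}-W_k+1 .
\]
This is the input of the $k$th slot plus the idle time in it. Suppose that $W_k=1-u$ and $N_k=r$. Let $R_i$ be the total service time of the customers numbered $i,\ldots,r$ within the slot, with $R_1\equiv0$ if $r=0$. Then
\begin{equation}\label{eq:Wnext}
W_{k+1}=\max\{0,\;R_1-u,\;R_1-v_1,\ldots,R_r-v_r\}.
\end{equation}
Since $R_i\le R_1$, adding $u$ gives
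\begin{equation}\label{eq:X}
X_k=\max\{u^+,\;R_1+(u-v_1)^+,\ldots,R_r+(u-v_r)^+\}.
\end{equation}

Fix $w>0$ and consider the mean of $(X_k-w)^+$ as a function of $u$. It is constant for $u\le0$. For small $u>0$, a lone arrival with $v_1<u$ raises it by about $(u-v_1)\overline B(w)$. Integrating over $v_1$, and taking $j_{k,1}$ continuous for the moment, we obtain
\[
\tfrac12\,j_{k,1}(0+)\,\overline B(w)\,(u^+)^2 .
\]
Slots with two or more arrivals contribute only $\Oo(u^3)$. Hence the second derivative in $u$ jumps at zero by a multiple of $\overline B(w)$, and the multiplier does not depend on $w$. Lemma~\ref{lem:kink} makes this precise.

To measure the jump, fix a smooth odd function $G$ with compact support in $(-1,0)\cup(0,1)$ such that
\[
\int_0^1G(z)\dd z=1,\qquad \int_0^1z^iG(z)\dd z=0\quad(1\le i\le s).
\]
If $s=0$, take $G\ge0$ on $[0,1]$. Put $K\equiv G''$. Two integrations by parts show that
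\begin{gather}
\int_{-1}^1z^iK(z)\dd z=0\quad(0\le i\le s+2),\qquad
\int_0^1z^iK(z)\dd z=0\quad(3\le i\le s+2),\label{eq:K1}\\
\int_0^1K(z)(z-y)^+\dd z=G(y)\quad(y\ge0).\label{eq:K2}
\end{gather}

\subsection{Screening and normalization}

The value of $W_k$ carries information about the past arrivals, and hence about the future ones. This dependence could produce kinks of its own. We avoid them by using only values that directly follow an observed empty system, because such values have a smooth density given the arrivals.

Let $\tau_1<\tau_2<\cdots$ be the integers $k\ge0$ with $W_k=0$, where $\tau_i\equiv\infty$ if there are fewer than $i$ of them. Define
\[
Z_n\equiv\#\{0\le k\le n-2:W_k=0\}.
\]
For $m\ge1$, put $h\equiv\frac12m^{-1/(2s+7)}$ and
\begin{equation}\label{eq:zeta}
\zeta_k(w)\equiv K\Big(\frac{1-W_{k+1}}h\Big)(X_{k+1}-w)^+ .
\end{equation}
On $\{\tau_m<\infty\}$, let
\[
S_m(w)\equiv\frac1{mh^3}\sum_{i=1}^m\ \sum_{l=1}^{s+1}(-1)^{l-1}\binom{s+1}l\zeta_{\tau_i}(w+lh),\qquad w\ge0.
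\]
The inner sum extrapolates to $w$ from levels that are at least $h$. At such levels, slots without arrivals contribute nothing. Let $\widetilde B_m(w)$ be the point of $[0,1]$ nearest to
\[
1-\frac{S_m(w)}{S_m(0)},
\]
and set $\widetilde B_m\equiv0$ if $S_m(0)=0$. Our estimator is
\[
B_n\equiv\widetilde B_{m_n},\qquad m_n\equiv\text{the largest power of two not exceeding }Z_n,
\]
with $B_n\equiv0$ if $Z_n=0$. It depends only on the data and on $s$.

\section{Main results}\label{sec:results}

The first result concerns identification. It needs none of the regularity of the arrivals in (A1).

\begin{theorem}\label{thm:id}
Let the arrivals form a stationary ergodic simple point process on $\mathbb R$ with intensity $\lambda>0$, where $\lambda\E Y_1<1$, and let $W$ be the stationary workload. Assume that $\Pp(N_0=0)>0$, that $b>0$ on $(0,\infty)$, and that $\|b\|_3<\infty$. Let $K$ be the kernel for $s=0$. Then, for every $w>0$,
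\[
1-B(w)=\lim_{h\downarrow0}
\frac{\E\big[K\big(\frac{1-W_0}h\big)(W_1-W_0+1-w)^+\big]}
{\E\big[K\big(\frac{1-W_0}h\big)(W_1-W_0+1-h)^+\big]} .
\]
In particular, the law of $(W_0,W_1)$ determines $B$.
\end{theorem}

The second result bounds the risk of $B_n$. From now on,
\[
\alpha\equiv\frac{s+1}{2s+7}.
\]

\begin{theorem}\label{thm:upper}
Fix $s$, $L$ and $w_0>0$, and put $e_n\equiv\sup_{0\le w\le w_0}|B_n(w)-B(w)|$. There is a constant $C$ such that, for every model in $\mathcal C_s(L)$, every initial workload and all $n,m\ge1$,
\[
\E\big[e_n^2\,\ind{Z_n\ge m}\big]\le C\,m^{-2\alpha}.
\]
Moreover, $e_n\to0$ almost surely on the event that the total idle time is infinite.
\end{theorem}

\begin{remark}
The effective sample size is the observable number $Z_n$. In a stable ergodic queue it grows linearly, so the error is of order $n^{-\alpha}$ in probability. Note that $\alpha=\frac17$ for $s=0$, where the arrival intensity need not even be continuous, and that $\alpha\to\frac12$ as $s\to\infty$.
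\end{remark}

\begin{remark}\label{rem:nonid}
No estimator is consistent on all of $\mathcal C_s(L)$ when $L$ is large. Take i.i.d.\ slots with uniformly placed arrivals, and let $F$ be the exponential law with mean $4$. In one model, $N_k$ equals $0,1,2$ with probabilities $\frac12,\frac14,\frac14$, and $B=F$. In another, $N_k$ equals $0,1$ with probabilities $\frac12,\frac12$, and $B=\frac12(F+F*F)$. The input of a slot has the same law in both models, and its mean is $3$. If $W_0=2$, the event $\{W_k>1\text{ for all }k\}$ has positive probability, and the two laws of the data agree on it.
\end{remark}

The third result determines the minimax rate for renewal arrivals. For $\rho>0$, let $\mathcal G_s(\rho,L)$ be the class of GI/G/1 queues with $W_0=0$ and the following properties:
\begin{itemize}
\item the interarrival times $\xi_i\equiv T_i-T_{i-1}$, where $T_0\equiv0$, are i.i.d., and their hazard rate $\eta$ satisfies $\eta\ge1/L$ and $\|\eta\|_s\le L$;
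\item (A2) holds and $B(2)-B(1)\ge1/L$;
\item $\E Y_1/\E\xi_1=\rho$.
\end{itemize}
For a fixed $w>0$, define
\[
\mathcal R_n(\rho)\equiv\inf_{\widehat B}\ \sup_{\mathcal G_s(\rho,L)}\E\big|\widehat B-B(w)\big|,
\]
where the infimum is over all measurable functions of $W_0,\ldots,W_n$.

\begin{theorem}\label{thm:minimax}
Let $s\ge0$ be an integer, let $\rho>0$ and $w>0$, and let $L$ be sufficiently large in terms of $s$ and $\rho$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then $\mathcal R_n(\rho)=\Theta(n^{-\alpha})$.
\item[(ii)] If $\rho=1$, then $\mathcal R_n(\rho)=\Theta(n^{-\alpha/2})$.
\item[(iii)] If $\rho>1$, then $n^{\delta}\,\mathcal R_n(\rho)\to\infty$ for every $\delta>0$.
\end{enumerate}
The estimator $B_n$, which does not use $\rho$, attains the rates in (i) and (ii).
\end{theorem}

\begin{remark}
The lower bounds are proved with exponential service times. They therefore hold even if the queue is known to be GI/M/1, the load is known, and only the service rate is sought. The loss relative to $n^{-1/2}$ is caused entirely by the unknown interarrival law.
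\end{remark}

\section{Proofs of Theorems~\ref{thm:id} and~\ref{thm:upper}}\label{sec:proof12}

\subsection{Outline of the proofs}

Given the arrival epochs, every quantity we need is expressed through one family of functions $H_r$. We first show that these functions are smooth. We then expand the conditional mean of $(X_k-w)^+$ around level one and apply the kernel, which removes everything except the kink. A martingale bound completes the proof of Theorem~\ref{thm:upper}. Theorem~\ref{thm:id} follows from a first-order version of the same expansion and Palm calculus.

\subsection{Conditioning on the arrival epochs}

For $r\ge1$, write $R_i=Y_i+\cdots+Y_r$ and define
\[
H_r(z)\equiv\E\max\{0,R_1-z_1,\ldots,R_r-z_r\},\qquad
z\in\Sigma_r\equiv\{z_1\ge\cdots\ge z_r\ge0\}.
\]
Put $H_0\equiv0$. Suppose that $W_k=1-u$ and $w\ge u^+$. By \eqref{eq:X}, the conditional mean of $(X_k-w)^+$ given $\F_k$ and all arrival epochs equals
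\begin{equation}\label{eq:condH}
H_{N_k}\big(w-(u-v)^+\big).
\end{equation}
For $0\le d\le w$ and $r\ge2$ we have
\begin{equation}\label{eq:local}
\begin{gathered}
\big|H_1(w-d)-H_1(w)-\overline B(w)d\big|\le\|b\|_0d^2,\\
0\le H_r(w,\ldots,w,w-d)-H_r(w,\ldots,w)\le\|b\|_0d^2 .
\end{gathered}
\end{equation}
The first bound holds because $H_1'=-\overline B$. For the second, note that the two maxima differ by at most $d$, and only if $Y_1<d$.

\begin{lemma}\label{lem:H}
Under (A2), $\|H_r\|_{s+5}\le C^r$ on the interior of $\Sigma_r$. Consequently, on $\{W_k=0\}$, the conditional law of $W_{k+1}$ given $\F_k\vee\A_{k+1}$ has a density $p_k$ on $(0,\infty)$ with $\|p_k\|_{s+3}\le C^{N_k}$.
\end{lemma}

\begin{proof}
Let a prime on a vector denote removal of the last coordinate. Conditioning on $Y_r$ gives
\[
H_r(z)=\int_0^{z_r}b(y)H_{r-1}(z'-y)\dd y+\overline B(z_r)H_{r-1}(z'-z_r)+\int_{z_r}^\infty\overline B(y)\dd y .
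\]
If $z$ is interior to $\Sigma_r$, all arguments of $H_{r-1}$ are interior to $\Sigma_{r-1}$. When we differentiate in a direction $e$, the two terms containing $b(z_r)$ cancel, and
\[
\partial_eH_r(z)=\int_0^{z_r}b(y)\,\partial_{e'}H_{r-1}(z'-y)\dd y
+\overline B(z_r)\big[\partial_{e'-e_r}H_{r-1}(z'-z_r)-e_r\big].
\]
Differentiate up to $s+4$ more times. We obtain one integral of the same form and a bounded number of other terms. Each of these is a derivative of $\overline B$ of order at most $s+4$, multiplied by a bounded constant or by a derivative of $H_{r-1}$ of order at most $s+5$ in directions of norm at most two. Hence $\|H_r\|_{s+5}\le C(1+\|H_{r-1}\|_{s+5})$, which proves the first claim.

If $W_k=0$, then \eqref{eq:Wnext} shows that the conditional mean of $(W_{k+1}-y)^+$ is $H_{N_k}(y+v)$ for $y\ge0$. Its second derivative in $y$ is $p_k(y)$.
\end{proof}

A segment on the boundary of $\Sigma_r$ is a limit of parallel interior segments. Hence the restriction of $H_r$ to any segment in $\Sigma_r$ has $s+4$ continuous derivatives, all bounded by $C^r$.

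\subsection{The kink expansion}

In this subsection and the next, the model belongs to $\mathcal C_s(L)$. For $w\ge u^+$, define the $\A_k$-measurable function
\[
\phi_k(u,w)\equiv\sum_{r\ge1}\int_{\Delta_r}j_{k,r}(v)\,H_r\big(w-(u-v)^+\big)\dd v .
\]
Since arrivals and service times are independent, \eqref{eq:condH} gives $\E[(X_k-w)^+\mid\F_k]=\phi_k(1-W_k,w)$ whenever $w\ge(1-W_k)^+$.

\begin{lemma}\label{lem:kink}
Let $w>0$. Then $\phi_k(u,w)=\phi_k(0,w)$ for $u\le0$, and for $0<u<w\wedge\frac12$,
\[
\phi_k(u,w)=\phi_k(0,w)+\overline B(w)\int_0^u(u-v)j_{k,1}(v)\dd v+u^3\varrho_{k,w}(u),
\]
where $\|\varrho_{k,w}\|_s\le C$, uniformly in $k$ and $w$.
\end{lemma}

\begin{proof}
The first claim is immediate. For $u>0$, split $\Delta_r$ according to the number $l$ of coordinates smaller than $u$. The part with $l=0$ does not contribute to $\phi_k(u,w)-\phi_k(0,w)$. For $1\le l\le r$, substitute $v=(u+(1-u)\sigma,\,uy)$ with $\sigma\in\Delta_{r-l}$ and $y\in\Delta_l$. The contribution of this part becomes
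\begin{equation}\label{eq:Trl}
u^l(1-u)^{r-l}\int_{\Delta_l}\int_{\Delta_{r-l}}j_{k,r}\big(u+(1-u)\sigma,\,uy\big)\,\psi(u)\dd\sigma\dd y,
\end{equation}
where
\[
\psi(u)\equiv H_r\big(w,\ldots,w,\,w-u(1-y_1),\ldots,w-u(1-y_l)\big)-H_r(w,\ldots,w).
\]
We have $\psi(0)=0$, and $\|\psi\|_{s+2}\le C^r$ by Lemma~\ref{lem:H}. Taylor's formula with integral remainder gives
\[
\psi(u)=u\,\psi_1(u)=u\,\psi'(0)+u^2\psi_2(u),\qquad \|\psi_1\|_s+\|\psi_2\|_s\le C^r .
\]
Use the first form if $l\ge2$ and the second if $l=1$. In the latter case, \eqref{eq:local} shows that $\psi'(0)=0$ for $r\ge2$ and that $\psi'(0)=(1-y_1)\overline B(w)$ for $r=1$. This last term gives the integral in the statement.

Every remaining term of \eqref{eq:Trl} is $u^3$ times a function of $u$ whose norm $\|\cdot\|_s$ is, by (A1), at most $C^r/(l!\,(r-l)!)$. These bounds are summable over $l$ and $r$.
\end{proof}

\begin{lemma}\label{lem:mean}
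There is $h_0>0$ such that the following holds for $h\le h_0$. On $\{W_k=0\}$,
\[
\E[\zeta_k(w)\mid\F_k]=h^3\big[\kappa_k\overline B(w)+\Oo(h^{s+1})\big],\qquad w\ge h,
\]
where $\kappa_k$ is $\F_k$-measurable, does not depend on $w$, and satisfies $c\le\kappa_k\le C$.
\end{lemma}

\begin{proof}
Conditioning first on $\F_{k+1}$, we get
\[
\E[\zeta_k(w)\mid\F_k\vee\A_{k+1}]=h\int_{-1}^1K(z)\,p_k(1-hz)\,\phi_{k+1}(hz,w)\dd z .
\]
Insert the three terms of Lemma~\ref{lem:kink}. The constant $\phi_{k+1}(0,w)$ is bounded. Expanding $p_k$ to degree $s+2$ and using the first part of \eqref{eq:K1}, we see that it contributes $\Oo(C^{N_k}h^{s+4})$.

On $(0,h)$, the function $u^3p_k(1-u)\varrho_{k+1,w}(u)$ is a linear combination of the powers $u^i$ with $3\le i\le s+2$, up to an error $\Oo(C^{N_k}h^{s+3})$. By the second part of \eqref{eq:K1}, it also contributes $\Oo(C^{N_k}h^{s+4})$.

The middle term contributes exactly $h^3\overline B(w)\kappa'$, where
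\begin{align*}
\kappa'&\equiv\int_0^1K(z)\,p_k(1-hz)\int_0^z(z-y)\,j_{k+1,1}(hy)\dd y\dd z\\
&=p_k(1)\int_0^1G(y)\,j_{k+1,1}(hy)\dd y+\Oo(C^{N_k}h)
\end{align*}
by \eqref{eq:K2}. The last integral is bounded. It is at least $1/L$ if $s=0$, because then $G\ge0$. It is at least $1/L-\Oo(h)$ if $s\ge1$, because then $j_{k+1,1}$ is Lipschitz. Put $\kappa_k\equiv\E[\kappa'\mid\F_k]$. The lemma follows, since $\E[C^{N_k}\mid\F_k]$ is bounded and $\E[p_k(1)\mid\F_k]\ge1/L$ by (A3).
\end{proof}

\subsection{Risk bound}

We now prove Theorem~\ref{thm:upper}. Let $\widetilde e_m\equiv\sup_{0\le w\le w_0}|\widetilde B_m(w)-B(w)|$ on $\{\tau_m<\infty\}$, and $\widetilde e_m\equiv0$ otherwise. We claim that
\begin{equation}\label{eq:em}
\E\,\widetilde e_m^{\,2}\le Cm^{-2\alpha}.
\end{equation}
Since $\widetilde e_m\le1$, we may assume that $h\le h_0$. Define
\[
\mathcal M(w)\equiv\sum_{i=1}^m\ind{\tau_i<\infty}\big(\zeta_{\tau_i}(w)-\E[\zeta_{\tau_i}(w)\mid\F_{\tau_i}]\big).
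\]
If $\tau_{i+1}=\tau_i+1<\infty$, then $W_{\tau_i+1}=0$, and so $\zeta_{\tau_i}=0$. Otherwise $\tau_{i+1}\ge\tau_i+2$. In both cases the $i$th summand is determined by time $\tau_{i+1}$, so the summands are martingale differences.

On $\{W_k=0\}$, Lemma~\ref{lem:H} gives $\Pp(|W_{k+1}-1|\le h\mid\F_k)\le Ch$. Also $\E[X_{k+1}^2\mid\F_{k+1}]\le C$, by (A1) and (A2). Hence $\E\mathcal M(0)^2\le Cmh$. Next,
\[
\mathcal M(w)=\mathcal M(0)-\int_0^w\mathcal M_1(y)\dd y,
\]
where $\mathcal M_1(y)$ is defined like $\mathcal M(y)$, with $\ind{X_{k+1}>y}$ in place of $(X_{k+1}-y)^+$ in \eqref{eq:zeta}. The same argument gives $\E\mathcal M_1(y)^2\le Cmh$. Therefore
\[
\E\sup_{0\le w\le w_0+s+1}\mathcal M(w)^2\le Cmh .
\]
The $(s+1)$st finite difference of $\overline B$ with step $h$ is $\Oo(h^{s+1})$, that is,
\[
\sum_{l=1}^{s+1}(-1)^{l-1}\binom{s+1}l\overline B(w+lh)=\overline B(w)+\Oo(h^{s+1}),\qquad w\ge0 .
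\]
On $\{\tau_m<\infty\}$, put $\overline\kappa\equiv m^{-1}\sum_{i\le m}\kappa_{\tau_i}\ge c$ and $V\equiv\sup_{0\le w\le w_0}|S_m(w)-\overline\kappa\,\overline B(w)|$. Lemma~\ref{lem:mean} and the last two displays yield
\[
\E\big[V^2\ind{\tau_m<\infty}\big]\le C\Big(h^{2s+2}+\frac1{mh^5}\Big)\le Cm^{-2\alpha}.
\]
If $V\le\overline\kappa/2$, then $S_m(0)\ge\overline\kappa/2$ and $\widetilde e_m\le4V/\overline\kappa$. Otherwise $\widetilde e_m\le1\le2V/\overline\kappa$. This proves \eqref{eq:em}.

On $\{Z_n\ge m\}$ we have $e_n=\widetilde e_{m_n}$, and $m_n$ is a power of two larger than $m/2$. Thus
\[
\E\big[e_n^2\ind{Z_n\ge m}\big]\le\sum_{i:\,2^i>m/2}\E\,\widetilde e_{2^i}^{\,2}\le Cm^{-2\alpha}.
\]
The same series shows that $\widetilde e_{2^i}\to0$ almost surely, so $e_n\to0$ almost surely on $\{Z_n\to\infty\}$. Finally, the server can be idle in slot $k$ only if $W_k<1$, and in that case $\Pp(W_{k+1}=0\mid\F_k)\ge1/L$. By the conditional Borel--Cantelli lemma, infinite idle time implies $Z_n\to\infty$ almost surely. \qed

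\subsection{Identification}

We now prove Theorem~\ref{thm:id}. Index the customers by $\mathbb Z$, put $\xi_i\equiv T_i-T_{i-1}$, and condition on all arrival epochs. Let $F_i$ be the conditional distribution function of $W_{T_i-}$. Then $W_{T_i}$ has the conditional density
\[
f_i(y)=\int_{[0,y]}b(y-z)\dd F_i(z)\le\|b\|_0,
\]
and $F_i$ has the density $f_{i-1}(\cdot+\xi_i)$ on $(0,\infty)$. Hence, for $l\le3$,
\[
f_i^{(l)}(y)=\int_{[0,y]}b^{(l)}(y-z)\dd F_i(z)+\sum_{d=0}^{l-1}b^{(d)}(0+)\,f_{i-1}^{(l-1-d)}(y+\xi_i).
\]
Induction on $l$ gives $\|f_i\|_3\le C$ for all $i$. The conditional density $p$ of $W_0$ on $(0,\infty)$ is a shift of one of the $f_i$, so $\|p\|_3\le C$.

Let $\Lambda_h(w)$ denote the numerator in the theorem. For $w\ge h$, \eqref{eq:condH} gives
\[
\Lambda_h(w)=\E\int_{-h}^hK(u/h)\,p(1-u)\,H_{N_0}\big(w-(u-v)^+\big)\dd u .
\]
Let $N'$ be the number of arrivals in $(1-h,1]$. By \eqref{eq:local}, and because $H_r$ is $1$-Lipschitz in the maximum norm, the last factor of the integrand equals
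\[
H_{N_0}(w,\ldots,w)+\overline B(w)(u-v_1)^+\ind{N_0=1}+\Oo\big(h^2\ind{N'\ge1}+h\ind{N'\ge2}\big).
\]
The first term is at most $N_0\E Y_1$ and contributes $\Oo(h^4)$, by \eqref{eq:K1}. We have $\Pp(N'\ge1)\le\lambda h$. Also $\Pp(N'\ge2)=o(h)$, since a simple stationary point process of finite intensity is orderly \cite[Section~3.3]{DVJ}. Using \eqref{eq:K2}, we obtain, uniformly in $w\ge h$,
\[
\Lambda_h(w)=h^3\big[\kappa(h)\overline B(w)+o(1)\big],\qquad
\kappa(h)\equiv h^{-1}\E\big[p(1)G(v_1/h)\ind{N_0=1}\big].
\]
It remains to show that $\kappa(h)$ has a positive limit.

Let $\E^0$ denote the Palm expectation, under which $T_0=0$. Campbell's formula \cite[Chapter~1]{BB} and bounded convergence give
\[
\kappa(h)=\lambda\int_0^1G(y)\,\E^0\big[f_{-1}(\xi_0+hy)\ind{\xi_0\ge1-hy,\ \xi_1>hy}\big]\dd y
\ \longrightarrow\ \lambda\,\E^0\big[f_{-1}(\xi_0)\ind{\xi_0\ge1}\big].
\]
The event $\{\xi_0\ge1\}$ has positive Palm probability, because $\lambda\E^0(\xi_0-1)^+=\Pp(N_0=0)>0$. Moreover, $f_{-1}(\xi_0)\ge b(\xi_0)F_{-1}(0)$. In a stable queue, almost surely some customer with a negative index finds the system empty \cite[Chapter~2]{BB}. Thus, for almost every arrival sequence, $F_i(0)>0$ for some $i\le-1$. Since $F_{i+1}(0)\ge F_i(0)B(\xi_{i+1})$ and $b>0$, it follows that $F_{-1}(0)>0$. The limit is therefore positive, and $\Lambda_h(w)/\Lambda_h(h)\to\overline B(w)$. \qed

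\section{Proof of Theorem~\ref{thm:minimax}}\label{sec:proof3}

\subsection{Outline of the proof}

Put $\ell_n\equiv n$ if $\rho<1$, $\ell_n\equiv\sqrt n$ if $\rho=1$, and $\ell_n\equiv1$ if $\rho>1$. This is the order of the idle time up to time $n$. The upper bounds follow from Theorem~\ref{thm:upper} once we show that $Z_n$ is rarely much smaller than $\ell_n$.

For the lower bounds, we regard each job of an M/M/1 queue as a geometric batch of slightly shorter jobs. The zero gaps within a batch form an atom of the interarrival law. Replacing this atom by a narrow bump with vanishing moments gives a GI/M/1 queue with a different service rate. Its sampled workload is not a Markov chain, and the main task is to show that its one-step predictive law stays close to the M/M/1 transition law.

\subsection{Upper bound}

For renewal arrivals, $j_{k,r}$ is a product of $r$ values of $\eta$ and $r+1$ factors of the form $\exp(-\int\eta)$, each depending on at most two coordinates. Moreover, $\Pp(N_k=0\mid\A_k)\ge e^{-L}$ and $j_{k,1}\ge e^{-L}/L$. Hence $\mathcal G_s(\rho,L)\subset\mathcal C_s(L')$ for some $L'$ that depends only on $s$ and $L$.

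\begin{lemma}\label{lem:Z}
If $\rho\le1$, then $\Pp(Z_n<m)\le Cm/\ell_n$ for all $m\ge\sqrt{\ell_n}$, uniformly over $\mathcal G_s(\rho,L)$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Let $A_l\equiv\sum_{i\le l}(\xi_i-Y_i)$, so that $I_{T_l}\ge A_l$. Put $N\equiv\lfloor n/(2L)\rfloor$ and, for $y\ge1$, $\sigma\equiv\inf\{l:A_l\ge y\}$. The bounds on $\eta$ give $1/L\le\E\xi_1\le L$, $\E\xi_1^4\le C$ and ${\rm Var}\,\xi_1\ge c$. By Chebyshev's inequality,
\[
\Pp(I_{n-2}<y)\le\Pp(T_N>n-2)+\Pp(\sigma>N)\le C/n+\Pp(\sigma>N).
\]
If $\rho<1$, then $\E A_N\ge cn$, and Chebyshev's inequality gives $\Pp(\sigma>N)\le Cy/n$.

For $\rho=1$ we use a known argument; see Denisov, Sakhanenko and Wachtel \cite{DSW}. The mean residual life of $\xi_1$ is at most $L$, so optional stopping yields
\[
\E\big[(y-A_N)^+\ind{\sigma>N}\big]=y+\E\big[(A_\sigma-y)\ind{\sigma\le N}\big]\le y+L .
\]
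Both factors on the left are nonincreasing functions of the independent increments. By Harris's inequality, the left side is at least $\E(y-A_N)^+\,\Pp(\sigma>N)$. The inequalities of Jensen and H\"older give
\[
\E(y-A_N)^+\ge\tfrac12\E|A_N|\ge\tfrac12\E|T_N-\E T_N|\ge c\sqrt n .
\]
In both cases, therefore, $\Pp(I_{n-2}<y)\le Cy/\ell_n$.

If $I_{n-2}\ge y$, then $W_k<1$ for at least $y$ indices $k\le n-3$. Each such index is followed by $W_{k+1}=0$ with conditional probability at least $e^{-L}$. Taking $y=\lceil2e^Lm\rceil$, we get
\[
\Pp(Z_n<m)\le\frac{Cm}{\ell_n}+\Pp\big({\rm Bin}(y,e^{-L})<m\big)\le\frac{Cm}{\ell_n}+e^{-m/4}.
\]
Finally, $e^{-m/4}\le4/m\le4m/\ell_n$.
\end{proof}

Split the range $Z_n\ge\sqrt{\ell_n}$ into the blocks $[m,2m)$ with $m=2^i\sqrt{\ell_n}$, $i\ge0$. Theorem~\ref{thm:upper}, Lemma~\ref{lem:Z} and the Cauchy--Schwarz inequality give
\[
\E e_n\le C\ell_n^{-1/2}+C\sum_m m^{-\alpha}\Big(1\wedge\frac m{\ell_n}\Big)^{1/2}\le C\ell_n^{-\alpha},
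\]
because $0<\alpha<\frac12$. This proves the upper bounds in (i) and (ii).

\subsection{Two hypotheses}

Fix an integer $q\ge2$; constants may now depend on $q$. Let $\varphi$ be a smooth function with compact support in $(0,1)$ such that $\int\varphi=1$ and $\int t^i\varphi(t)\dd t=0$ for $1\le i\le q$. For $0<h\le1/(q+3)$ and a small constant $c_0\le\frac14$, put
\[
\varphi_h(t)\equiv\frac1h\varphi\Big(\frac th\Big),\qquad
\varepsilon\equiv c_0h^{s+1},\qquad\lambda\equiv\rho,\qquad\mu\equiv\frac1{1-\varepsilon}.
\]
Under $\Pp_0$, the queue is M/M/1 with arrival rate $\lambda$ and service rate $1$. Under $\Pp_1$, the service times are exponential with rate $\mu$, and the interarrival density is
\[
a(t)\equiv(1-\varepsilon)\lambda e^{-\lambda t}+\varepsilon\varphi_h(t).
\]
Let $\overline A(t)\equiv\int_t^\infty a$. The hazard rate $\eta=a/\overline A$ equals $\lambda$ on $[h,\infty)$, and $\|\eta-\lambda\|_s\le Cc_0$. Choose $c_0$ so small that $a>0$ and $\|\eta-\lambda\|_s\le\lambda/2$. The mean interarrival time is $(1-\varepsilon)/\lambda$, so the load is $\rho$. Thus both models belong to $\mathcal G_s(\rho,L)$ as soon as $L$ exceeds a constant depending only on $s$ and $\rho$. Their values of $B(w)$ differ by
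\begin{equation}\label{eq:sep}
e^{-w}-e^{-\mu w}\ge c\,h^{s+1}.
\end{equation}

An exponential variable with rate $1$ is a geometric sum of exponential variables with rate $\mu$. Without changing the law of the workload, we may therefore assume that under $\Pp_0$ the service rate is also $\mu$, and that customers come in batches at rate $\lambda$. A batch has size $i\ge1$ with probability $(1-\varepsilon)\varepsilon^{i-1}$. The gaps between customers then have the law $\varepsilon\delta_0+(1-\varepsilon){\rm Exp}(\lambda)$, and the two gap laws differ by the signed measure
\begin{equation}\label{eq:diff}
\varepsilon\big(\varphi_h(t)\dd t-\delta_0({\rm d}t)\big).
\end{equation}

Serve the customers in order of arrival. Let $Q_{k+1}$ be the number of customers who arrive in slot $k$ and are still present at time $k+1$. If $W_k=x$, the number of such customers increases by one at each arrival and, after time $k+x$, decreases at rate $\mu$ while it is positive. Lack of memory gives the following property under both measures.

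\begin{enumerate}
\item[(P)] Given the history up to time $k$, all arrival epochs and $Q_{k+1}$, the variable $W_{k+1}-(W_k-1)^+$ is a sum of $Q_{k+1}$ independent exponential variables with rate $\mu$.
\end{enumerate}

It therefore suffices to compare the conditional laws of $Q_{k+1}$. Under $\Pp_0$, the probability of $\{Q_{k+1}=r\}$ given the past is a function $\pi_r(W_k)$. We have the crude bounds
\begin{equation}\label{eq:crude}
\frac{c^{r+1}}{r!}\le\pi_r(x)\le C2^{-r},\qquad
\frac{c^{r+1}}{r!}\le\Pp_1(Q_{k+1}=r\mid\F_k)\le\frac{(2\lambda)^r}{r!}.
\end{equation}
For the lower bounds, consider exactly $r$ single arrivals, none of which completes service in the slot. The upper bounds follow from $Q_{k+1}\le N_k$.

\subsection{Comparing the one-step laws}

Define $\mathcal B\equiv(0,2h)\cup(1-qh,1)$ and
\[
\omega(x)\equiv
\begin{cases}
h^2,&x\in\mathcal B,\\
h^3,&x\in[0,1)\setminus\mathcal B,\\
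h^{q+1},&x\ge1 .
\end{cases}
\]
For $k\ge1$, let $\mathcal H_k\equiv\F_{k-1}\vee\sigma(Q_k,W_k)$. This $\sigma$-field contains all observations up to time $k$, but it does not reveal the arrival epochs just before $k$.

\begin{lemma}\label{lem:step}
For $k\ge1$ and $0\le r\le1/h$, on the event $\{Q_k\le1/h\}$,
\[
\big|\Pp_1(Q_{k+1}=r\mid\mathcal H_k)-\pi_r(W_k)\big|
\le\varepsilon\,\big[\omega(W_{k-1})+\omega(W_k)\big]\,\frac{C^{Q_k+r+1}}{r!}.
\]
\end{lemma}

\begin{proof}
Measure time from $k$, and put $x\equiv W_k$ and $\theta\equiv r+1$. Note that $\varepsilon\theta\le\frac12$.

\medskip\noindent\emph{Step 1: notation.}
Vectors and matrices are indexed by $\{0,1,\ldots\}$, and $\mathbf e_i$ is the $i$th unit column vector. Let $U$ be the shift matrix, with $U_{i,i+1}=1$. Let $D$ be the generator of the death process, with $D_{i,i-1}=-D_{i,i}=\mu$ for $i\ge1$. Let $\Gamma\equiv(1-\varepsilon)\sum_{i\ge1}\varepsilon^{i-1}U^i$, which describes the arrival of a batch. Put $D_t\equiv D\,\ind{x<1,\ t>x}$ and $M(t,t')\equiv\exp\int_t^{t'}D_\tau\dd\tau$.

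Give row vectors the norm $\sum_i|\nu_i|\theta^i$, column vectors the dual norm $\sup_i|f_i|\theta^{-i}$, and matrices the induced norm. Then $\|U\|=\theta$, $\|D\|\le4$ and $\|\Gamma\|\le2\theta$. Write $\Oo^*(y)$ for a quantity of norm at most $e^{C\theta}y$.

Consider a function on an interval or a square of side at most $qh$. Call it \emph{$i$-flat} if it differs by $\Oo^*(h^i)$ from a polynomial of degree less than $i$ with coefficients $\Oo^*(1)$. A function is $i$-flat if its derivatives of order at most $i$ are $\Oo^*(1)$; for $i=1$, a Lipschitz bound can replace the derivative. Sums and products of $i$-flat functions are $i$-flat. Multiplying an $i$-flat function by $\varepsilon\le h$, or taking a primitive of size $\Oo^*(1)$, gives an $(i+1)$-flat function. If $F$ is $i$-flat on $[0,h]^2$ and $i\le q$, then
\begin{equation}\label{eq:cancel}
\int_0^h\!\!\int_0^h\varphi_h(\tau+\sigma)F(\tau,\sigma)\dd\tau\dd\sigma=\Oo^*(h^{i+1}).
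\end{equation}
Indeed, a monomial of degree $d<q$ contributes a multiple of $\int t^{d+1}\varphi_h(t)\dd t=0$, while $\iint|\varphi_h(\tau+\sigma)|\dd\tau\dd\sigma\le Ch$.

\medskip\noindent\emph{Step 2: the arrival density under $\Pp_1$ is flat.}
Given $\mathcal H_k$, the time of the next arrival has a density $a_*$, which is a mixture of the densities $a(v+\cdot)/\overline A(v)$. Hence $a_*\le2\lambda$, and $a_*(t)=\beta\lambda e^{-\lambda t}$ for $t\ge h$, where $\beta\le C$. For $0<t\le1$, let $\nu_i(t)\dd t$ be the conditional probability of an arrival in ${\rm d}t$ after which $i$ customers of this slot are present. The row vector $\nu$ satisfies
\[
\nu(t)=\Big[a_*(t)\mathbf e_0^\top+\int_0^ta(t-\tau)\nu(\tau)M(\tau,t)\dd\tau\Big]U .
\]
It is the sum of the series obtained by iterating this equation, so $\nu=\Oo^*(1)$. For $t\ge h$ the equation reads
\begin{equation}\label{eq:nu}
\nu(t)=\Big[\lambda\gamma(t)+\varepsilon\int_0^h\varphi_h(v)\nu(t-v)M(t-v,t)\dd v\Big]U,
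\end{equation}
where
\[
\gamma(t)\equiv\beta e^{-\lambda t}\mathbf e_0^\top+(1-\varepsilon)\int_0^te^{-\lambda(t-\tau)}\nu(\tau)M(\tau,t)\dd\tau .
\]
Since $\mathbf e_0^\top D=0$, we have $\gamma'=\gamma D_t-\lambda\gamma+(1-\varepsilon)\nu=\Oo^*(1)$ almost everywhere. By \eqref{eq:nu}, it follows that $\gamma$ and $\nu$ are $1$-flat on every subinterval of $[h,1]$ of length at most $qh$.

Suppose now that $x\notin\mathcal B$, so that $D_t$ is constant for $t>1-qh$. Assume that $\gamma$ and $\nu$ are $i$-flat on $[1-(q+1-i)h,1]$ for some $i<q$. The differential equation shows that $\gamma$ is $(i+1)$-flat there. The integral in \eqref{eq:nu} is $i$-flat on $[1-(q-i)h,1]$, so $\nu$ is $(i+1)$-flat on this shorter interval. By induction,
\begin{equation}\label{eq:nuflat}
\nu\text{ is $1$-flat on }[1-h,1],\text{ and it is $q$-flat there if }x\notin\mathcal B .
\end{equation}

\medskip\noindent\emph{Step 3: replacing the gaps one at a time.}
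Let $f$ solve $-f'=D_tf+\lambda(\Gamma f-f)$ on $[0,2]$, with $f(1)=\theta^r\mathbf e_r$. On $[0,1]$ this is the backward equation under $\Pp_0$, so $\mathbf e_0^\top f(0)=\theta^r\pi_r(x)$. Put $\chi(t,t')\equiv M(t,t')\Gamma f(t')$. The functions $f$, $M$ and $\chi$ and their Lipschitz constants are $\Oo^*(1)$. So are their derivatives up to order $q+1$, away from the jump of $D_t$.

Define $\widetilde\chi(t,t')\equiv\chi(t,t')$ for $t'\le1$, and $\widetilde\chi(t,t')\equiv M(t,1)f(1)$ for $t'>1$. The $i$th entry of $\widetilde\chi(t,t')$ is $\theta^r$ times the probability of $\{Q_{k+1}=r\}$ when the state at time $t$ is $i$, the next customer arrives at time $t'$, and all later gaps have their $\Pp_0$-law. With $\Psi(t)\equiv\mathbf e_0^\top\widetilde\chi(0,t)$, we have $\theta^r\pi_r(x)=\int_0^\infty\lambda e^{-\lambda t}\Psi(t)\dd t$.

We now use Lindeberg's replacement scheme. Consider the model in which the first arrival has density $a_*$, the next $l$ gaps have density $a$, and the remaining gaps have their $\Pp_0$-law. As $l\to\infty$, its probability of $\{Q_{k+1}=r\}$ tends to $\Pp_1(Q_{k+1}=r\mid\mathcal H_k)$, because a slot contains finitely many arrivals. By \eqref{eq:diff}, the passage from $l-1$ to $l$ changes this probability by
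\[
\theta^{-r}\varepsilon\int_0^1\nu^{(l)}(t)\int_0^h\varphi_h(v)\big[\widetilde\chi(t,t+v)-\widetilde\chi(t,t)\big]\dd v\dd t,
\]
where $\nu^{(l)}$ is the part of $\nu$ due to the $l$th arrival. Summing over $l$, we obtain
\begin{equation}\label{eq:three}
\theta^r\big[\Pp_1(Q_{k+1}=r\mid\mathcal H_k)-\pi_r(x)\big]=\Xi_1+\varepsilon\,\Xi_2+\varepsilon\,\Xi_3,
\end{equation}
where
\begin{align*}
\Xi_1&\equiv\int_0^\infty\big[a_*(t)-\lambda e^{-\lambda t}\big]\Psi(t)\dd t,\\
\Xi_2&\equiv\int_0^1\nu(t)\int_0^h\varphi_h(v)\big[\chi(t,t+v)-\chi(t,t)\big]\dd v\dd t,\\
\Xi_3&\equiv\int_0^h\!\!\int_0^h\varphi_h(\tau+\sigma)\,\nu(1-\tau)\big[M(1-\tau,1)f(1)-\chi(1-\tau,1+\sigma)\big]\dd\tau\dd\sigma .
\end{align*}
The terms $\Xi_1$ and $\Xi_3$ account for short gaps that straddle the start and the end of the slot.

\medskip\noindent\emph{Step 4: the terms $\Xi_2$ and $\Xi_3$.}
By \eqref{eq:nuflat}, the function that multiplies $\varphi_h$ in $\Xi_3$ is always $1$-flat, and it is $q$-flat if $x\notin\mathcal B$. Thus \eqref{eq:cancel} gives $\Xi_3=\Oo^*(\omega(x))$.

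By Taylor's formula, the inner integral in $\Xi_2$ is $\Oo^*(h^{q+1})$, unless $0<x<1$ and $t\in(x-h,x)$. On this exceptional range it is $\Oo^*(h)$, so the range contributes $\Oo^*(h^2)$. This suffices if $x\in\mathcal B$. Otherwise $2h\le x<1$. For $t$ and $t'$ within $h$ of $x$, we have
\begin{align*}
\partial_{t'}\chi(t,t')&=M(t,t')\big[D_{t'}\Gamma-\Gamma D_{t'}-\lambda(\Gamma^2-\Gamma)\big]f(t')\\
&=\mathbf c_1+\mathbf c_2\ind{t'>x}+\Oo^*(h),
\end{align*}
with $\mathbf c_1\equiv-\lambda(\Gamma^2-\Gamma)f(x)$ and $\mathbf c_2\equiv(D\Gamma-\Gamma D)f(x)$. On the exceptional range, therefore,
\[
\chi(t,t+v)-\chi(t,t)=v\,\mathbf c_1+(t+v-x)^+\mathbf c_2+\Oo^*(h^2).
\]
Since $\int v\varphi_h(v)\dd v=0$, the range contributes
\[
\int_0^h\!\!\int_0^h\varphi_h(\tau+\sigma)\,\sigma\,\nu(x-\tau)\mathbf c_2\dd\tau\dd\sigma+\Oo^*(h^3).
\]
By Step 2, $\nu$ is $1$-flat on $[x-h,x]$, so $\sigma\nu(x-\tau)$ is $2$-flat. By \eqref{eq:cancel}, the last display is $\Oo^*(h^3)$. In all cases $\Xi_2=\Oo^*(\omega(x))$.

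\medskip\noindent\emph{Step 5: the term $\Xi_1$.}
Work on $\{Q_k=r_-\}$, where $r_-\le1/h$, and put $\theta_-\equiv r_-+1$. Let $\nu_-$ and $M_-$ be the analogues of $\nu$ and $M$ for slot $k-1$, conditionally on $\F_{k-1}$. By (P), $W_k$ carries no information about the arrival epochs beyond that in $\F_{k-1}$ and $Q_k$. Bayes' formula then shows that, given $\mathcal H_k$, the time elapsed at $k$ since the last arrival has density $g(v)\overline A(v)$ on $(0,h)$, where
\[
g(v)\equiv\frac{\nu_-(1-v)\,M_-(1-v,1)\,\theta_-^{r_-}\mathbf e_{r_-}}{\theta_-^{r_-}\,\Pp_1(Q_k=r_-\mid\F_{k-1})} .
\]
By \eqref{eq:crude}, the denominator is at least $c^{\theta_-}$. Step 2 applies to $\nu_-$, with $\theta_-$ in place of $\theta$. Hence $g$ is $1$-flat on $[0,h]$, and $q$-flat if $W_{k-1}\notin\mathcal B$, with constants $e^{C\theta_-}$.

Averaging $a(v+t)/\overline A(v)$ over the elapsed time gives
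\[
a_*(t)=\beta\lambda e^{-\lambda t}+\varepsilon\int_0^h\varphi_h(v+t)g(v)\dd v,\qquad t>0 .
\]
Since $a_*$ integrates to one, $\beta-1=-\varepsilon\iint\varphi_h(v+t)g(v)\dd v\dd t$. Consequently,
\[
\Xi_1=\varepsilon\int_0^h\!\!\int_0^h\varphi_h(v+t)\,g(v)\big[\Psi(t)-\mathbf e_0^\top f(0)\big]\dd v\dd t .
\]
On $[0,h]$, the function $\Psi=\mathbf e_0^\top\Gamma f$ is $1$-flat, and it is $q$-flat if $x\notin\mathcal B$. By \eqref{eq:cancel},
\[
|\Xi_1|\le\varepsilon\,e^{C(\theta+\theta_-)}\big[\omega(W_{k-1})+\omega(x)\big].
\]
Insert the three bounds into \eqref{eq:three} and use $\theta^r\ge r!$.
\end{proof}

\subsection{Lower bound}

Let ${\rm KL}_n$ be the Kullback--Leibler divergence of the law of $(W_0,\ldots,W_n)$ under $\Pp_1$ from its law under $\Pp_0$.

\begin{lemma}\label{lem:KL}
${\rm KL}_n\le C\big(1+\ell_nh^{2s+7}+nh^{2q}\big)$.
\end{lemma}

\begin{proof}
Adding $Q_1,\ldots,Q_n$ to the data can only increase the divergence. Apply the chain rule to the enlarged data. By (P), only the conditional laws of the $Q_{k+1}$ contribute. By convexity, conditioning on the larger $\sigma$-field $\mathcal H_k$ can only increase their expected contribution. Bounding each term by the chi-square divergence, and letting $\mathcal H_0$ be trivial, we get
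\[
{\rm KL}_n\le\sum_{k=0}^{n-1}\E_1d_k,\qquad
d_k\equiv\sum_{r\ge0}\frac{\big[\Pp_1(Q_{k+1}=r\mid\mathcal H_k)-\pi_r(W_k)\big]^2}{\pi_r(W_k)} .
\]
By \eqref{eq:crude}, we always have $d_k\le C$. The same bounds show that the terms with $r>1/h$ sum to at most $C2^{-1/h}$, and that $\Pp_1(Q_k>1/h)\le C2^{-1/h}$. Since $Q_k\le N_{k-1}$, Lemma~\ref{lem:step} yields
\begin{equation}\label{eq:dk}
\E_1d_k\le\varepsilon^2\,\E_1\Big[C^{N_{k-1}+1}\big(\omega(W_{k-1})^2+\omega(W_k)^2\big)\Big]+C2^{-1/h},\qquad k\ge1 .
\end{equation}

Fix an integer $i\ge0$. Condition on all arrival epochs, and on all service times except the service time $Y$ of the last customer to arrive by time $i$. If there is no such customer, then $W_i=0\notin\mathcal B$. Otherwise $W_i=(y+Y)^+$ for a known $y$. If $y\ge1$, then again $W_i\notin\mathcal B$. If $y<1$, then $\{W_i\in\mathcal B\}$ has probability at most $Ch$, and $\{W_i<2\}$ has probability at least $1-e^{-1}$. Writing $\A_\infty$ for the $\sigma$-field of all arrival epochs, we conclude that
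\[
\E_1\big[\omega(W_i)^2\mid\A_\infty\big]\le Ch^5\,\Pp_1(W_i<2\mid\A_\infty)+h^{2q+2}.
\]
Use this in \eqref{eq:dk} with $i=k-1$ and $i=k$. Either event $\{W_i<2\}$ implies $W_{k-1}<3$, and $\E_1[C^{N_{k-1}}\mid\F_{k-1}]$ is bounded. Hence
\[
{\rm KL}_n\le C+Ch^{2s+7}\sum_{k=0}^{n-1}\Pp_1(W_k<3)+Cnh^{2q}.
\]
If $W_k<3$, then with conditional probability at least $e^{-8\lambda}$ there is no arrival in $(k,k+4]$, and the server is idle throughout slot $k+3$. The last sum is therefore at most $e^{8\lambda}\E_1I_{n+3}$.

It remains to show that $\E_1I_n\le C\ell_n$. This is trivial for $\rho<1$. Let $A'_l\equiv\sum_{i\le l}(\xi_{i+1}-Y_i)$, and let $N$ be the number of arrivals in $[0,n]$. Then $I_n\le\xi_1+\max_{0\le l\le N}A'_l$. The variable $N$ is a stopping time for the filtration $\sigma(\xi_1,\ldots,\xi_{l+1},Y_1,\ldots,Y_l)$, and $\E_1N\le2\lambda n$. For $\rho=1$, Doob's inequality and Wald's identity give $\E_1I_n\le C\sqrt n$. For $\rho>1$, the walk $A'$ has drift at most $-c$, and Kingman's bound \cite{Kin} gives $\E_1\sup_lA'_l\le{\rm Var}(A'_1)/(2|\E_1A'_1|)\le C$.
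\end{proof}

We finish with the two-point bound \cite[Theorem~2.2]{Tsy}. It states that if a parameter differs by $d$ under two laws with divergence ${\rm KL}$, then under one of them any estimator errs by at least $d/2$ with probability at least $\frac14e^{-{\rm KL}}$. With \eqref{eq:sep}, this gives
\[
\mathcal R_n(\rho)\ge c\,h^{s+1}e^{-{\rm KL}_n}.
\]
If $\rho\le1$, take $q=2s+7$ and $h=\ell_n^{-1/(2s+7)}$. Then $nh^{2q}=n/\ell_n^2\le1$, so ${\rm KL}_n\le C$ and $\mathcal R_n(\rho)\ge c\,\ell_n^{-\alpha}$ for large $n$. This proves (i) and (ii).

If $\rho>1$, take any $q\ge2$ and $h=n^{-1/(2q)}$. Again ${\rm KL}_n\le C$, so $\mathcal R_n(\rho)\ge c\,n^{-(s+1)/(2q)}$ for large $n$. Since $q$ is arbitrary, (iii) follows. \qed

\section{Discussion}\label{sec:discussion}

The problem of Hansen and Pitts can be solved without a model for the arrivals, and for renewal arrivals with $\rho\le1$ the cost of not having one is now known exactly in order. The role of the reflection is reversed along the way. Under Poisson arrivals it is an obstacle that can be screened out, as in \cite{JK}. Under unknown arrivals it is what separates the sizes of jobs from their number, and the idle time takes the place of the sample size.

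The generality has a price. If the arrivals are known to be Poisson, the estimator of \cite{JK} converges faster than ours and needs less smoothness of $B$. We use that smoothness to rule out other kinks at level one. It would be interesting to know what happens for rough or discrete service-time distributions, whose singularities might themselves help to count the jobs.

Several other questions remain. Our estimator uses the value of $s$, and we have not studied adaptation to it. For $\rho>1$ we have excluded polynomial rates but have not determined the order of the risk. We have also kept the sampling interval fixed. Any length can be handled by rescaling, but the constants deteriorate when the interval is long, because slots without arrivals become rare.

Finally, we have used only starting levels close to one. A starting level $x\in(0,1)$ probes the arrivals near time $x$ within the slot. This suggests that the interarrival law of a stable GI/G/1 queue can also be estimated on time scales shorter than the sampling interval. Other boundaries, such as a finite buffer, may serve the same purpose in overloaded systems.

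\end{document}
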